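\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bbeta}{\bs{\beta}}
\newcommand{\bphi}{\bs{\phi}}
\newcommand{\bpsi}{\bs{\psi}}
\newcommand{\bchi}{\bs{\chi}}
\newcommand{\bxi}{\bs{\xi}}
\newcommand{\bSigma}{\bs{\Sigma}}
\newcommand{\bPsi}{\bs{\Psi}}
\newcommand{\bDelta}{\bs{\Delta}}
\newcommand{\va}{\bs{a}}
\newcommand{\vb}{\bs{b}}
\newcommand{\vd}{\bs{d}}
\newcommand{\vq}{\bs{q}}
\newcommand{\vu}{\bs{u}}
\newcommand{\vv}{\bs{v}}
\newcommand{\vw}{\bs{w}}
\newcommand{\vx}{\bs{x}}
\newcommand{\vz}{\bs{z}}
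\newcommand{\mD}{\bs{D}}
\newcommand{\mF}{\bs{F}}
\newcommand{\mG}{\bs{G}}
\newcommand{\mH}{\bs{H}}
\newcommand{\mI}{\bs{I}}
\newcommand{\mK}{\bs{K}}
\newcommand{\mM}{\bs{M}}
\newcommand{\mS}{\bs{S}}
\newcommand{\mX}{\bs{X}}
\newcommand{\mY}{\bs{Y}}

\title{\textbf{MIRROR: Minimax Robust Regression with\\ Nonignorable Missing Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression when each of the $p$ features is self-masked, that is, hidden with a probability that is an unknown function of its own value. A constant fraction of the entries may be missing, so complete samples are exponentially rare. Neither the mechanism nor the feature covariance need be identifiable. We show that a single semidefinite program nevertheless estimates the coefficients at the root-$n$ rate, for every bounded and nondegenerate feature distribution. When the observation probabilities are bounded below and have bounded quadratic variation, the minimax squared error is $\min(1,p^2/n)$ up to logarithmic factors, and the program attains it. Not knowing the mechanism therefore costs a factor of $p$.

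For $s$-sparse models, a related convex method needs a sample size that is polynomial in $s$ and $\log p$. For discrete features, polynomial time and sample size also suffice when the masks depend on other missing features through an unknown graph with bounded ancestor sets. If the masks may depend on all the features, or if some values are never observed, exponentially many samples are necessary.
\end{abstract}

\section{Introduction}

In surveys, health records and laboratory assays, an entry is often absent because of the value it would have shown. High earners skip the question on income, and weak signals escape an instrument more often than strong ones. In the terminology of Rubin \cite{rubin}, such data are neither missing completely at random (MCAR) nor missing at random (MAR). They are missing not at random (MNAR). The basic model for this situation is \emph{self-masking} \cite{brown,mohan}, in which the entries are hidden independently, each with a probability that depends on its own value. Without further restrictions, this mechanism leaves the distribution of the full data unidentified \cite{nabi}.

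For regression with many incomplete features, most of the theory concerns MCAR data \cite{rt,lw,wang,risebrow}. Chandrasekher, El Alaoui and Montanari \cite{cam} cover MNAR data, provided that the exact conditional means of the missing entries are supplied. Bhattacharyya et al.\ \cite{bdgw} learn a Gaussian distribution under self-censoring when the censoring sets are known. For adversarial mechanisms, Diakonikolas et al.\ \cite{ddklp} show that an irreducible error remains, and ask what happens between random and adversarial missingness. Caramanis, Kalavasis and Kouridakis \cite{ckk} show that when a small fraction of the samples is masked arbitrarily, high accuracy already needs exponentially many samples. The survey \cite{survey} notes that optimal rates and efficient algorithms are unknown in most high-dimensional models of missingness and censoring.

In fixed dimension more is known. If the masks do not depend on the response given the features, least squares on the complete samples is consistent \cite{little}, and its efficiency can be improved \cite{bartlett}. Li, Miao, Shpitser and Tchetgen Tchetgen \cite{lmst}, whose work is the closest to ours, identify a self-censoring model under a completeness condition and estimate it through parametric working models. Both routes rest on complete samples. When every entry is missing with probability of about one half, roughly $2^p$ samples are needed before a single complete one appears.

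Our starting point is the RIGID framework of Aghasi, Feizollahi and Ghadimi \cite{rigid}, which fits a linear model through a convex min-max program over the missing entries. Its uncertainty sets come from a Gaussian model with an estimated covariance, and its analysis assumes masks that are independent of the data. Its experiments include self-masking, and it leaves open both the estimation error and the treatment of multi-modal features. The underlying question is whether a robust convex program can recover the true coefficients when neither the feature distribution nor the mechanism is known. We show that it can, if the worst case is taken over mechanisms instead of over missing values.

The contribution has three parts. First, we construct a min-max estimator, MIRROR, which never needs more than two prescribed features to be observed together. It has squared error of order $p^2/n$, up to logarithms, for arbitrary bounded and nondegenerate designs and with no completeness condition (Theorem~\ref{th:main}). Second, we prove that this is the minimax rate under self-masking (Theorem~\ref{th:minimax}), and that two natural enlargements of the model need exponentially many samples (Proposition~\ref{prop:hard}). Third, we treat sparse models with $p\gg n$ (Theorem~\ref{th:sparse}) and masks that depend on other missing features through an unknown graph (Theorem~\ref{th:graph}). To our knowledge, no polynomial sample bound was previously known for linear regression with general designs under unknown self-masking.

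Several ingredients have precedents. Our estimating function has the augmented inverse probability form of Robins, Rotnitzky and Zhao \cite{rrz}, and it uses the other variables as shadow variables, as in \cite{dh,lmst}. That a functional can be estimable although its nuisance functions are not identified is known from \cite{lmt,kallus}. Min-max estimation based on doubly robust moments appears in \cite{kallus,ghassami}. These works assume that a suitable bridge function exists. The new observation here is that the linear model always supplies one, and that it can be assembled from incomplete samples.

Section~\ref{sec:ps} states the problem and derives the estimating function. Section~\ref{sec:method} turns it into a convex program, and Section~\ref{sec:risk} determines the worst-case risk. Section~\ref{sec:ext} covers sparse models and unknown graphs, and Section~\ref{sec:conc} concludes. The main results are proved in the Appendix, and the remaining ones in the Supplementary Material.

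\paragraph{Notation.}
Boldface is used for vectors and matrices, and $[p]=\{1,\dots,p\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\vu\|_{\mG}^2=\vu^\top\mG\vu$. We often suppress the sample index $i$, and write $\Pn$ for the average over $i\in[n]$. A variable $t$ is $\kappa$-sub-Gaussian if $\EE e^{rt}\le e^{r^2\kappa^2/2}$ for all real $r$. Unless stated otherwise, $C$ and $c$ are positive universal constants that may change between lines.

\section{Problem Statement}\label{sec:ps}
Consider the model $y_i=\vx_i^\top\bbeta_0+\epsilon_i$, $i\in[n]$, where an intercept may be included as a constant feature. The response is always available. The entry $x_{ij}$ is available if its mask $R_{ij}$ equals one, and is missing if $R_{ij}=0$. We use the following assumptions.
\begin{itemize}
\item[A.1] The vectors $\vx_i\in[-1,1]^p$ are fixed, and $\bSigma=\Pn\vx\vx^\top\succeq\lambda\mI$ for some $\lambda\in(0,1]$. The errors $\epsilon_i$ are independent and $\sigma$-sub-Gaussian.
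\item[A.2] The masks $R_{ij}$ are independent of each other and of the errors, with $\PP(R_{ij}=1)=\pi_{ij}$.
\item[A.3] There are fixed vectors $\bphi_{ij}\in\R^m$ with $\|\bphi_{ij}\|\le1$, each available when $R_{ij}=1$, and unknown vectors $\va_j^*$ with $\|\va_j^*\|\le V$, such that $1/\pi_{ij}=\ip{\va_j^*}{\bphi_{ij}}$.
\end{itemize}
Random designs are covered by conditioning. Gaussian features are covered after dividing the data by a factor of order $\sqrt{\log(np)}$. We call $\bphi_{ij}$ the dictionary. It may be any function of $x_{ij}$ and of fully observed side information, and its size $m$ enters our bounds only through a logarithm. Note that A.3 implies $V\ge1$ and $\pi_{ij}\ge1/V$.

The main example is nonparametric self-masking, where $\pi_{ij}=g_j(x_{ij})$. Let $\mathcal G(\omega)$ be the class of functions $g:[-1,1]\to(0,1]$ for which $w=1/g$ satisfies
\begin{equation}\label{eq:class}
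\sup_t w(t)\le\omega,\qquad \sup_{t_0<\dots<t_r}~\sum_{k=1}^r\big(w(t_k)-w(t_{k-1})\big)^2\le\omega^2 .
\end{equation}
The second supremum, taken over all finite sequences, is the quadratic variation of $w$. The class contains every monotone $g\ge1/\omega$. For suitable $\omega$, it also contains any $g$ that is bounded away from zero and has bounded variation or is $\frac12$-H\"older. The quantile mechanism in the experiments of \cite{rigid} has $\omega=2$. Section~\ref{sec:method} reduces this class to A.3.

For one sample, define the observable vectors
\[
\bchi_j=R_j\bphi_j,\qquad \bpsi_j=R_jx_j\bphi_j ,
\]
and let $\bchi,\bpsi\in\R^{pm}$ be their concatenations. If $\vv_k^*=\beta_{0k}\va_k^*$, then $\ip{\vv_k^*}{\bpsi_k}$ is an unbiased substitute for $\beta_{0k}x_k$. We treat $\vv=(\vv_1,\dots,\vv_p)$ as a free variable, and for $T\subseteq[p]$ we set
\begin{equation}\label{eq:res}
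r_T(\bbeta,\vv)=y-\sum_{j\in T}\beta_jx_j-\sum_{k\notin T}\ip{\vv_k}{\bpsi_k}.
\end{equation}
This residual can be evaluated whenever the features in $T$ are available. We write $r_j$ and $r_{jk}$ for $T=\{j\}$ and $T=\{j,k\}$.

The residual $r_j$ alone does not suffice, since a wrong $\vv$ can hide a wrong $\bbeta$. However, $r_{jk}$ and $r_j$ differ only in whether feature $k$ is read or substituted. A correctly weighted difference of the two measures the bias of the $k$-th substitute. Adding all these corrections, with candidate weights $\va=(\va_1,\dots,\va_p)$, gives the observable score
\begin{equation}\label{eq:score}
\mS_j(\bbeta,\vv;\va)=\bpsi_j\Big(r_j+\sum_{k\ne j}\big(\ip{\va_k}{\bchi_k}\,r_{jk}-r_j\big)\Big),\qquad j\in[p].
\end{equation}

\begin{proposition}\label{prop:dr}
Assume that A.1--A.3 hold. Then, for every sample and every $j\in[p]$:
\begin{itemize}
\item[(a)] $\EE\,\mS_j(\bbeta_0,\vv^*;\va)=\bs0$ for all $\va$.
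\item[(b)] $\EE\ip{\va_j^*}{\mS_j(\bbeta,\vv;\va^*)}=x_j\,\vx^\top(\bbeta_0-\bbeta)$ for all $\bbeta$ and $\vv$.
\end{itemize}
\end{proposition}
\begin{proof}
See the Appendix section \ref{pf:dr}.
\end{proof}
This result suggests a robust formulation. By (a), some pair $(\bbeta,\vv)$ makes the mean score vanish against every candidate mechanism. Any such pair does so against the true mechanism, and then (b) forces $\bbeta=\bbeta_0$. At no point do we need to find out which mechanism is the true one.

\section{The Solution Method for MIRROR}\label{sec:method}
The stacked score $\mS=(\mS_1,\dots,\mS_p)$ is affine in $\va$. Hence
\[
\Pn\mS(\bbeta,\vv;\va)=\bPsi(\bbeta,\vv)\begin{bmatrix}\sqrt p\\ \va\end{bmatrix},
\]
where $\bPsi$ is the $pm\times(1+pm)$ matrix with blocks
\[
\bPsi_{j0}=\frac{2-p}{\sqrt p}\,\Pn r_j\bpsi_j,\qquad \bPsi_{jk}=\Pn r_{jk}\bpsi_j\bchi_k^\top\quad(k\in[p],\ k\neq j),\qquad \bPsi_{jj}=\bs0 .
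\]
Put $\tilde\bchi=(-\sqrt p,\bchi)$, and define
\[
\mG=\mI+\Pn\bpsi\bpsi^\top,\qquad \mK=\mI+\Pn\tilde\bchi\tilde\bchi^\top,\qquad
\Omega(\bbeta,\vv)=\big(\|\bbeta\|^2+\|\vv\|^2+\Pn r_\emptyset^2\big)^{1/2}.
\]
The MIRROR estimate $\hat\bbeta$ is the first component of a solution to
\begin{equation}\label{eq:mirror}
\minimize_{\bbeta\in\R^p,\ \vv\in\R^{pm}}\quad\max_{\|\vu\|_{\mG}\le1,\ \|\tilde\va\|_{\mK}\le1}\vu^\top\bPsi(\bbeta,\vv)\,\tilde\va~+~\gamma\,\Omega(\bbeta,\vv).
\end{equation}
The inner maximum equals $\|\mG^{-1/2}\bPsi\mK^{-1/2}\|$. Since $\bPsi$ and $r_\emptyset$ are affine in $(\bbeta,\vv)$, problem \eqref{eq:mirror} is the semidefinite program
\[
\minimize_{\bbeta,\vv,t,t'}~~t+\gamma t'\qquad\text{subject to:}\qquad
\begin{bmatrix}t\mG&\bPsi(\bbeta,\vv)\\ \bPsi(\bbeta,\vv)^\top&t\mK\end{bmatrix}\succeq\bs0,\qquad\Omega(\bbeta,\vv)\le t' .
\]
Its size is polynomial in $n$, $p$ and $m$. Our analysis applies to any point whose objective is within a factor of two of the minimum.

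For self-masking, it remains to choose a dictionary. The functions $g_j$ may jump at unknown places, so we use indicators of intervals, organized in a binary tree on the values seen in a pilot sample.

\begin{proposition}\label{prop:dict}
Assume that A.2 holds for a fixed design in $[-1,1]^p$, with $\pi_{ij}=g_j(x_{ij})$ and $g_j\in\mathcal G(\omega)$. Assign each sample to a pilot set by an independent fair coin. From the available pilot entries, and without knowing $\omega$, one can build in polynomial time a dictionary of size $m=6n$ for the remaining samples. For every $\delta\in(0,1]$, with probability at least $1-\delta$ over the coins and the pilot masks, these samples satisfy A.3 with $V=C\omega^{3/2}\log(3np/\delta)$.
\end{proposition}
\begin{proof}
See the Appendix section \ref{pf:dict}.
\end{proof}

\section{The Behavior of the Worst-Case Risk}\label{sec:risk}
We begin with a finite-sample guarantee for a fixed design.

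\begin{theorem}\label{th:main}
Assume that A.1--A.3 hold. Fix $\delta\in(0,1]$, and set $L=\log(3npm/\delta)$ and $\gamma=L\sqrt{p/n}$. If $n\ge CV^4pL^2/\lambda^2$, then with probability at least $1-\delta$ every solution of \eqref{eq:mirror} obeys
\[
\|\hat\bbeta-\bbeta_0\|_{\bSigma}^2\le\frac{CV^4L^2}{\lambda}\,\big(\sigma+V\|\bbeta_0\|\big)^2\,\frac{p^2}{n}.
\]
\end{theorem}
\begin{proof}
See the Appendix section \ref{pf:main}.
\end{proof}
The choice of $\gamma$ does not involve $V$, $\lambda$, $\sigma$ or $\|\bbeta_0\|$. No upper bound on the spectrum of $\bSigma$ is imposed, and the features may be discrete, multi-modal or strongly dependent. The theorem cannot be obtained by first estimating $\bSigma$ consistently. For example, if a self-masked feature has a zero coefficient and is independent of everything else, its second moment is not identifiable.

If the probabilities $\pi_{ij}$ were known, the inverse probability weighted normal equations would give an error of order $p/n$. The next theorem shows that the additional factor of $p$ is unavoidable. Let $\mathcal P(\lambda,\omega)$ be the set of models with independent and identically distributed samples in which:
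\begin{itemize}
\item[--] $\vx\in[-1,1]^p$, $\EE\vx\vx^\top\succeq\lambda\mI$ and $\|\bbeta_0\|\le1$, and $\epsilon$ is $1$-sub-Gaussian given $\vx$;
\item[--] given $(\vx,\epsilon)$, the masks are independent, and $R_j=1$ with probability $g_j(x_j)$, where $g_j\in\mathcal G(\omega)$.
\end{itemize}

\begin{theorem}\label{th:minimax}
Let $p\ge2$, $n\ge1$, $0<\lambda\le1/8$ and $\omega\ge5$. Then:
\begin{itemize}
\item[(a)] The minimax risk satisfies
\[
c\,\min\Big(1,\frac{p^2}{n}\Big)~\le~\inf_{\hat\bbeta}\sup_{\mathcal P(\lambda,\omega)}\EE\|\hat\bbeta-\bbeta_0\|^2~\le~\frac{C\omega^9\log^8(3np)}{\lambda^2}\,\min\Big(1,\frac{p^2}{n}\Big).
\]
The upper bound is attained in polynomial time by MIRROR with the dictionary of Proposition~\ref{prop:dict}, followed by projection onto the unit ball.
\item[(b)] If the $g_j$ are also required to be monotone, the minimax risk is at least $c\min(1,\,p^2/n,\,p/n^{2/3})$. In particular, the rate remains $p^2/n$, up to logarithms, when $n\ge p^3$.
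\end{itemize}
\end{theorem}
\begin{proof}
See the Appendix section \ref{pf:minimax}.
\end{proof}
The lower bound has a simple source. A small shift in the hidden values moves the response in proportion to the number of missing entries. That number is of order $p$ but fluctuates only by $\sqrt p$, so the shift is almost confounded with an intercept. A multi-modal design can contain of order $p$ such intercepts.

One may ask whether independence of the masks is enough by itself, since it makes least squares on the complete samples valid. One may also ask whether the probabilities need to be bounded below.

\begin{proposition}\label{prop:hard}
In the definition of $\mathcal P(1/16,\omega)$, replace $g_j(x_j)$ by either of the following:
\begin{itemize}
\item[(a)] an unknown function of the whole vector $\vx$, with values in $[1/2,1]$;
\item[(b)] the known detection limit $1\{x_j>0\}$.
\end{itemize}
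In both cases, the minimax risk is at least $c$ whenever $p\ge C$ and $n\le e^{cp}$.
\end{proposition}
\begin{proof}
See \S~\ref{pf:hard} of the Supplementary Material.
\end{proof}
A related exponential bound, in a model where the masks may depend on each other and on the response, is proved in \cite{ckk}.

\section{Estimation with Sparsity or an Unknown Missingness Graph}\label{sec:ext}
Throughout this section we normalize the model so that $\sigma\le1$ and $\|\bbeta_0\|\le1$.

Suppose first that $\bbeta_0$ has at most $s$ nonzero entries, with $p\ge2$ possibly much larger than $n$. Here we fit one plausible mechanism for each feature, and measure how far the other plausible mechanisms could move the normal equations. For $j\in[p]$, put $\bxi_{j0}=y/\sqrt s$, $\bxi_{jj}=R_jx_j$, and $\bxi_{jl}=\bpsi_l$ for $l\in[p]\setminus\{j\}$. For $\vb\in\R^m$, $k\in[p]$ and $j,l\ne k$, define
\[
\mM_{kjl}(\vb)=\Pn\ip{\vb}{\bchi_k}\,\bpsi_j\bxi_{jl}^\top .
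\]
Let $L$ be as in Theorem~\ref{th:main}, and set $\tau=C_0VL/\sqrt n$. For each $k$, find $\hat\va_k$ such that
\begin{equation}\label{eq:calib}
\|\hat\va_k\|\le V,\qquad\|\mM_{kjl}(\hat\va_k)-\Pn\bpsi_j\bxi_{jl}^\top\|\le\tau\quad\text{for all }j,l\ne k .
\end{equation}
The remaining uncertainty about feature $k$ is measured by
\begin{equation}\label{eq:Gamma}
\Gamma_k^2=\max_{j\ne k}~\max\Big\{\EE_{\vb}\|\Pn\bpsi_j\bpsi_k^\top\vb\|^2:~\EE_{\vb}\|\vb\|^2\le4V^2,~~\EE_{\vb}\,\mM_{kjl}(\vb)^\top\mM_{kjl}(\vb)\preceq4\tau^2\mI~~\forall l\ne k\Big\}.
\end{equation}
The inner maximum is over the laws of a random vector $\vb$, with the data held fixed. It is a semidefinite program in $\EE_{\vb}\vb\vb^\top$. Finally, let
\[
\mF_j(\bbeta,\va)=\Pn\bpsi_j\Big(y-\beta_jx_j-\sum_{k\ne j}\beta_k\ip{\va_k}{\bpsi_k}\Big),
\]
and solve
\begin{equation}\label{eq:sparse}
\minimize_{\|\bbeta\|\le1}~\|\bbeta\|_1\quad\text{subject to:}\quad\max_j\|\mF_j(\bbeta,\hat\va)\|+\sum_k\Gamma_k|\beta_k|\le\frac{C_1V^2s^{3/2}L}{\sqrt n}.
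\end{equation}
If any of these programs is infeasible, return zero. Problem \eqref{eq:sparse} is modeled on the matrix uncertainty selector of Rosenbaum and Tsybakov \cite{rt}, except that the uncertainty term tightens the constraint instead of relaxing it. The quantities $\Gamma_k$ need not vanish as $n$ grows, but the products $\Gamma_k|\beta_{0k}|$ do.

\begin{theorem}\label{th:sparse}
Assume A.1--A.3, where $\|\bDelta\|_{\bSigma}^2\ge\lambda\|\bDelta\|^2$ is required only for $\|\bDelta\|_1\le2\sqrt s\|\bDelta\|$. For suitable universal constants $C_0$ and $C_1$, with probability at least $1-\delta$ every solution of \eqref{eq:sparse} obeys
\[
\|\hat\bbeta-\bbeta_0\|^2\le\frac{CV^6L^2}{\lambda^2}\,\frac{s^4}{n}.
\]
\end{theorem}
\begin{proof}
See \S~\ref{pf:sparse} of the Supplementary Material.
\end{proof}
By Proposition~\ref{prop:dict}, this applies to unknown self-masking, with only a polylogarithmic dependence on $p$.

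We next drop sparsity and let a mask depend on other features, which may themselves be missing. Assumption A.3 is replaced by the following.
\begin{itemize}
\item[A.4] The features take values in a known set $\mathcal X$ of size $m$, and $\pi_{ij}=g_j(\vx_{i,N_j})\ge\rho$ for unknown sets $N_j\subseteq[p]$ and unknown functions $g_j$. Call $T\subseteq[p]$ \emph{closed} if $N_j\subseteq T$ for all $j\in T$. Every index lies in a closed set of size at most $b$. The numbers $b$ and $\rho>0$ are known.
\end{itemize}
This allows self-masking, features that mask each other, and features that influence the masks of many others. For each $B\subseteq[p]$ with $1\le|B|\le b$, introduce a vector $\bbeta^B\in[-1,1]^p$ supported on $B$, and a table $f_{B,A}:\mathcal X^B\to[-b\rho^{-b},b\rho^{-b}]$ for each $A\subsetneq B$. Put $f_{B,B}(\vx_B)=\vx^\top\bbeta^B$ and $R_T=\prod_{j\in T}R_j$. Over these variables, solve the linear program
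\begin{equation}\label{eq:graph}
\minimize\quad\max_{|T|\le b(b+1),\ \vz\in\mathcal X^T}\Big|\Pn R_T1\{\vx_T=\vz\}\Big(y-\sum_BR_{B\setminus T}\,f_{B,B\cap T}(\vx_B)\Big)\Big|,
\end{equation}
and return $\hat\bbeta=\sum_B\bbeta^B$. For fixed $b$ and $m$, the program has polynomial size.

\begin{theorem}\label{th:graph}
Assume that A.1, A.2 and A.4 hold. With probability at least $1-\delta$, the estimate obtained from \eqref{eq:graph} obeys
\[
\|\hat\bbeta-\bbeta_0\|^2\le C(b,m,\rho)\,\frac{p^{4b+1}\log(3p/\delta)}{\lambda^2n}.
\]
\end{theorem}
\begin{proof}
See \S~\ref{pf:graph} of the Supplementary Material.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}
Under self-masking, the coefficients of a linear model can be learned efficiently even when the features and the mechanism cannot. A min-max formulation suits this problem because it only needs the true mechanism to be among those tested. Up to logarithms, the resulting sample complexity is quadratic in the dimension, and no estimator does better in the worst case.

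Some questions remain open. For $s$-sparse models with $s\ge2$, Theorem~\ref{th:minimax} gives a lower bound of order $\min(1,s^2/n)$, while our upper bound is of order $s^4/n$. We have not determined the rate for monotone mechanisms when $n<p^3$, or whether Gaussian designs allow a faster rate. The powers of the logarithms, of $V$ and $\omega$, and of $p$ in Theorem~\ref{th:graph} have not been optimized. Masks that depend on the response are outside our model. Finally, the results are theoretical, and a numerical study would call for a solver tailored to \eqref{eq:mirror}.

\section{Appendix}
Throughout the proofs, we write
\[
\zeta_j=\frac{R_j}{\pi_j}-1,\quad Z=\sum_j\zeta_j,\quad\tilde x_j=\frac{R_jx_j}{\pi_j},\quad d_j=\beta_{0j}x_j\zeta_j,\quad e=\epsilon-\sum_jd_j .
\]
Under A.3, $\ip{\va_j^*}{\bchi_j}=1+\zeta_j$ and $\ip{\va_j^*}{\bpsi_j}=\tilde x_j$. The $\zeta_j$ are independent and centered, and each lies in an interval of length at most $V$. We let $\tilde\bSigma$ be the matrix with entries $\Pn\tilde x_j\tilde x_k$ for $j\ne k$, and $\Pn\tilde x_jx_j$ on the diagonal. It is not observable, and $\EE\tilde\bSigma=\bSigma$.

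\subsection{Proof of Proposition \ref{prop:dr}}\label{pf:dr}
\textbf{Part (a).} By \eqref{eq:res},
\begin{equation}\label{eq:trueres}
r_T(\bbeta_0,\vv^*)=\epsilon-\sum_{k\notin T}d_k=e+\sum_{j\in T}d_j .
\end{equation}
This variable is centered and independent of $(R_j)_{j\in T}$. Hence every term of \eqref{eq:score} has mean zero.

\medskip\noindent\textbf{Part (b).} Counting the occurrences of each term gives $\sum_{k\ne j}(r_{jk}+\beta_kx_k)=y-\beta_jx_j+(p-2)r_j$. Using this to eliminate $r_j$ from \eqref{eq:score}, we obtain
\begin{equation}\label{eq:aipw}
\mS_j(\bbeta,\vv;\va^*)=\bpsi_j\Big(y-\beta_jx_j-\sum_{k\ne j}\beta_k\tilde x_k\Big)+\sum_{k\ne j}\zeta_k\,\bpsi_j\Big(y-\beta_jx_j-\sum_{l\ne j,k}\ip{\vv_l}{\bpsi_l}\Big).
\end{equation}
In the second part, $\zeta_k$ is centered and independent of the factor it multiplies. In the first part, $\tilde x_j=\ip{\va_j^*}{\bpsi_j}$ has mean $x_j$ and is independent of the bracket, which has mean $\vx^\top(\bbeta_0-\bbeta)$. \qed

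\subsection{Proof of Theorem \ref{th:main}}\label{pf:main}
We need two lemmas, whose proofs are given at the end of this subsection.

\begin{lemma}\label{lem:conc}
Let $(t_i,\mY_i)$, $i\in[n]$, be independent pairs, where $\PP(|t_i|>r)\le2e^{-r^2/(2\kappa^2)}$ for all $r>0$, and the matrices $\mY_i$ have at most $\exp(L)$ rows and columns. Assume $3n\le \exp(L)$ and one of the following:
\begin{itemize}
\item[(i)] $\|\mY_i\|\le B$ and $n\ge L$;
\item[(ii)] $\mY_i=\vu_i\vw_i^\top$ with $\|\vu_i\|,\|\vw_i\|\le B$, $\Pn\EE\vu\vu^\top\preceq\mI$, $\Pn\EE\vw\vw^\top\preceq\mI$, and $n\ge B^2L$.
\end{itemize}
Then $\|\Pn(t\mY-\EE t\mY)\|\le C\kappa BL/\sqrt n$ with probability at least $1-\exp(-4L)$.
\end{lemma}
The variables $t_i$ and $\mY_i$ may be dependent, and $t_i=1$ is allowed with $\kappa=1$.

\begin{lemma}\label{lem:block}
Let $\vu,\vw\in\R^{pm}$ have blocks $\vu_j,\vw_j$ of norm at most one, and let $t\in\R$ and $\vb\in\R^p$. The matrix with blocks $(t+b_j+b_k)\vu_j\vw_k^\top$ for $j\ne k$, and with zero diagonal blocks, equals $t\vu\vw^\top+t\mY+\mY'$, where $\|\mY\|\le1$ and $\|\mY'\|\le4\sqrt p\,\|\vb\|$.
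\end{lemma}

Put $\kappa=\sigma+V\|\bbeta_0\|$. By Hoeffding's lemma, $e$ is $\kappa$-sub-Gaussian and $Z$ is $V\sqrt p$-sub-Gaussian. Also $\|\vd\|\le\kappa$. We will use fewer than $81$ events, each failing with probability at most $\exp(-4L)\le\delta/81$, and we work on their intersection. The condition on $n$ makes $V^2\gamma/\lambda$ smaller than any prescribed constant, and gives $n\ge2pL$.

\medskip\noindent\textbf{Step 1: second moments.} Let $\bar\mG=\EE\mG$ and $\bar\mK=\EE\mK$. Both dominate the identity. Since $\|\bpsi\|,\|\tilde\bchi\|\le\sqrt{2p}$, the vectors $\bar\mG^{-1/2}\bpsi$ and $\bar\mK^{-1/2}\tilde\bchi$ meet the requirements of Lemma~\ref{lem:conc}(ii) with $B=\sqrt{2p}$. Taking $t=1$ gives
\begin{equation}\label{eq:gram}
\|\bar\mG^{-1/2}(\mG-\bar\mG)\bar\mG^{-1/2}\|\le C\gamma\le\tfrac12,
\end{equation}
and the same holds for $\mK$. We may therefore exchange $\mG$ with $\bar\mG$, and $\mK$ with $\bar\mK$, at the cost of constant factors.

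A $\kappa$-sub-Gaussian variable $t$ satisfies $\EE\exp(t^2/(4\kappa^2))\le\sqrt2$. By Markov's inequality, each of the bounds
\begin{equation}\label{eq:second}
\Pn e^2\le20\kappa^2,\qquad\Pn Z^2\le20V^2p
\end{equation}
fails with probability at most $(\sqrt2\exp(-5))^n\le\exp(-4L)$.

\medskip\noindent\textbf{Step 2: the objective at the truth.} By \eqref{eq:trueres}, the matrix $\bPsi(\bbeta_0,\vv^*)$ has mean zero. One sample contributes $(e+d_j+d_k)\bpsi_j\bchi_k^\top$ to its block $(j,k)$. To the leading column it contributes
\[
-\sqrt p\,e\bpsi+\frac{2}{\sqrt p}\,e\bpsi+\frac{2-p}{\sqrt p}\,(d_j\bpsi_j)_{j\in[p]} .
\]
By Lemma~\ref{lem:block}, the whole contribution is $e\bpsi\tilde\bchi^\top+e\mY+\mY'$, with $\|\mY\|\le3$ and $\|\mY'\|\le5\sqrt p\,\kappa$. Multiply by $\bar\mG^{-1/2}$ on the left and $\bar\mK^{-1/2}$ on the right. Apply Lemma~\ref{lem:conc}(ii) to the first term and Lemma~\ref{lem:conc}(i) to the other two. The three means add up to zero, so
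\[
\|\mG^{-1/2}\bPsi(\bbeta_0,\vv^*)\mK^{-1/2}\|\le C\kappa\gamma .
\]
Moreover, $\Omega(\bbeta_0,\vv^*)\le C\kappa$, by \eqref{eq:second} and $\|\vv^*\|\le V\|\bbeta_0\|$. Thus any solution $(\hat\bbeta,\hat\vv)$ satisfies
\[
\|\mG^{-1/2}\bPsi(\hat\bbeta,\hat\vv)\mK^{-1/2}\|\le C\kappa\gamma,\qquad\Omega(\hat\bbeta,\hat\vv)\le C\kappa .
\]

\medskip\noindent\textbf{Step 3: testing against the true mechanism.} Define
\[
\bDelta=\hat\bbeta-\bbeta_0,\qquad\vw=\hat\vv-\vv^*,\qquad\vu=(\Delta_j\va_j^*)_{j\in[p]} .
\]
Since $\ip{\vw}{\bpsi}=e-r_\emptyset(\hat\bbeta,\hat\vv)$, the two bounds on $\Omega$ give
\begin{equation}\label{eq:crude}
\|\bDelta\|+\|\vw\|_{\mG}\le C\kappa .
\end{equation}
The vector $\tilde\va=(\sqrt p,\va^*)$ satisfies $\ip{\tilde\va}{\tilde\bchi}=Z$, so $\|\tilde\va\|_{\mK}^2\le22V^2p$ by \eqref{eq:second}. Step 2 now yields
\begin{equation}\label{eq:test}
\vu^\top\Pn\big(\mS(\bbeta_0,\vv^*;\va^*)-\mS(\hat\bbeta,\hat\vv;\va^*)\big)\le C\kappa V\sqrt p\,\gamma\,\|\vu\|_{\mG}.
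\end{equation}
By \eqref{eq:aipw}, the $j$-th block of the difference of the scores is
\[
\bpsi_j\Big(\Delta_jx_j+\sum_{k\ne j}\Delta_k\tilde x_k\Big)+(Z-\zeta_j)x_j\bpsi_j\,\Delta_j+\sum_{l\ne j}(Z-\zeta_j-\zeta_l)\,\bpsi_j\bpsi_l^\top\vw_l .
\]
The left side of \eqref{eq:test} therefore equals
\[
\bDelta^\top\tilde\bSigma\bDelta+\vu^\top\mH_1\bDelta+\vu^\top\mH_2\vw .
\]
Here $\mH_1$ is block diagonal with blocks $\Pn(Z-\zeta_j)x_j\bpsi_j$. The matrix $\mH_2$ has blocks $\Pn(Z-\zeta_j-\zeta_l)\bpsi_j\bpsi_l^\top$ for $j\ne l$, and zero diagonal blocks. Neither matrix involves the solution, and both have mean zero by independence of the masks.

One sample contributes $Z\mY+\mY'$ to $\mH_1$, with $\|\mY\|\le1$ and $\|\mY'\|\le V$. By Lemma~\ref{lem:block}, it contributes $Z\bpsi\bpsi^\top+Z\mY+\mY'$ to $\mH_2$, with $\|\mY\|\le1$ and $\|\mY'\|\le4Vp$. As in Step 2, Lemma~\ref{lem:conc} gives
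\[
\|\mH_1\|\le CV\gamma,\qquad\|\mG^{-1/2}\mH_2\mG^{-1/2}\|\le CV\sqrt p\,\gamma .
\]
Combining these bounds with \eqref{eq:crude} and \eqref{eq:test}, we get
\begin{equation}\label{eq:upper}
\bDelta^\top\tilde\bSigma\bDelta\le C\kappa V\sqrt p\,\gamma\,\|\vu\|_{\bar\mG}.
\end{equation}

\medskip\noindent\textbf{Step 4: curvature.} The variables $\tilde x_j$ are independent, with means $x_j$ and variances at most $V$. Hence
\begin{equation}\label{eq:unorm}
\|\vu\|_{\bar\mG}^2\le V^2\|\bDelta\|^2+\|\bDelta\|_{\bSigma}^2+V\|\bDelta\|^2\le\frac{3V^2}{\lambda}\|\bDelta\|_{\bSigma}^2 .
\end{equation}
As quadratic forms in $\bDelta$,
\[
\bDelta^\top\tilde\bSigma\bDelta=\vu^\top(\mG-\mI)\vu-\sum_j\Delta_j^2\,\Pn(\tilde x_j^2-\tilde x_jx_j).
\]
The last sum comes from an average of diagonal matrices of norm at most $V^2$. By \eqref{eq:gram}, Lemma~\ref{lem:conc}(i) and \eqref{eq:unorm},
\[
|\bDelta^\top(\tilde\bSigma-\bSigma)\bDelta|\le C\gamma\|\vu\|_{\bar\mG}^2+\frac{CV^2L}{\sqrt n}\|\bDelta\|^2\le\frac{CV^2\gamma}{\lambda}\|\bDelta\|_{\bSigma}^2\le\frac12\|\bDelta\|_{\bSigma}^2 .
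\]
With \eqref{eq:upper} and \eqref{eq:unorm}, this gives $\|\bDelta\|_{\bSigma}\le C\kappa V^2\sqrt p\,\gamma/\sqrt\lambda$, which is the claim. \qed

\subsubsection{Proof of Lemma \ref{lem:conc}}
We use the matrix Bernstein inequality \cite[Theorem 1.6]{tropp}. Let $\mX_i$ be independent centered $D_1\times D_2$ matrices with $\|\mX_i\|\le U$, $\|\sum_i\EE\mX_i\mX_i^\top\|\le W$ and $\|\sum_i\EE\mX_i^\top\mX_i\|\le W$. Then
\[
\PP\Big(\Big\|\sum_i\mX_i\Big\|\ge r\Big)\le(D_1+D_2)\exp\Big(-\frac{r^2/2}{W+Ur/3}\Big).
\]
Put $t_i'=t_i1\{|t_i|\le t_0\}$ with $t_0=\kappa\sqrt{12L}$, and take $\mX_i=t_i'\mY_i-\EE t_i'\mY_i$. In both cases we may take $W=nt_0^2B^2$. We may take $U=2t_0B$ in case (i) and $U=2t_0B^2$ in case (ii). The condition on $n$ gives $UL\le2\sqrt{WL}$. Therefore $\|\Pn\mX\|\le C\sqrt{WL}/n\le C\kappa BL/\sqrt n$, except with probability $2\exp(-6L)$.

We have $t_i'=t_i$ for all $i$, except with probability $2n\exp(-6L)$. By the Cauchy--Schwarz inequality, $\EE|t_i-t_i'|\le C\kappa\exp(-3L)\le C\kappa/n$. Since $\|\mY_i\|\le B\sqrt n$ in both cases, truncation changes the mean by at most $C\kappa B/\sqrt n$. The two failure probabilities add up to at most $\exp(-4L)$. \qed

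\subsubsection{Proof of Lemma \ref{lem:block}}
Let $\mD$ be block diagonal with blocks $b_j\mI$, and let $\mY$ be block diagonal with blocks $-\vu_j\vw_j^\top$. The matrix in question is
\[
t\vu\vw^\top+t\mY+\big(\mD\vu\vw^\top+\vu\vw^\top\mD+2\mD\mY\big).
\]
The bound follows from $\|\mD\|,\|\mD\vu\|,\|\mD\vw\|\le\|\vb\|$ and $\|\vu\|,\|\vw\|\le\sqrt p$. \qed

\subsection{Proof of Proposition \ref{prop:dict}}\label{pf:dict}
Fix $j$, and put $w=1/g_j$ and $\ell=\log(3np/\delta)$. The available pilot values of feature $j$ split $[-1,1]$ into at most $2n+1$ nonempty cells, namely the values themselves and the gaps around them. Arrange the cells in order as the leaves of a balanced binary tree of depth at most $h=\lceil\log_2(2n+1)\rceil$. Each node is an interval, and there are at most $4n+1$ nodes.

For a remaining sample $i$, let $\sqrt{h+2}\,\bphi_{ij}$ consist of the indicators $1\{x_{ij}\in I\}$ over all nodes $I$, followed by the $i$-th unit vector of $\R^n$ and by zero padding. Then $\|\bphi_{ij}\|\le1$, and $\bphi_{ij}$ can be evaluated when $x_{ij}$ is available. Given the coins and the pilot masks, it is fixed, and the remaining masks still satisfy A.2.

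Choose a point $t_I$ in each node $I$. Give the root $I$ the coefficient $w(t_I)$. Give any other node $I$, with parent $I'$, the coefficient $w(t_I)-w(t_{I'})$. Give the $i$-th unit vector the coefficient $w(x_{ij})-w(t_I)$, where $I$ is the leaf containing $x_{ij}$. Let $\va_j^*$ be this coefficient vector multiplied by $\sqrt{h+2}$. The sum telescopes, so $\ip{\va_j^*}{\bphi_{ij}}=w(x_{ij})$.

The nodes at one depth are disjoint intervals with at most two children each. By \eqref{eq:class}, the squared coefficients of their children add up to at most $2\omega^2$. A sample whose leaf is a pilot value has coefficient zero. If every gap contains fewer than $N$ samples, the squared coefficients of the unit vectors add up to at most $N\omega^2$, again by \eqref{eq:class}. In that case
\[
\|\va_j^*\|^2\le(h+2)(1+2h+N)\,\omega^2 .
\]
Sort all samples by feature $j$. If a gap contains $N$ of them, then there are $N$ consecutive samples none of which is a pilot sample with $R_{ij}=1$. The probability that this happens for some $j$ is at most $np\exp(-N/(2\omega))$. Taking $N=\lceil2\omega\ell\rceil$ makes it at most $\delta$, and gives $\|\va_j^*\|^2\le C\omega^3\ell^2$. \qed

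\subsection{Proof of Theorem \ref{th:minimax}}\label{pf:minimax}
\textbf{Upper bound in (a).} Put $\ell=\log(3np)$. After projection the squared error is at most $4$, so we may assume $n\ge C\omega^9\ell^8p^2/\lambda^2$. By Hoeffding's inequality, applied to the coins and to each entry of the Gram matrix, the following holds except with probability $C/n$: at least $n/4$ samples remain, and their Gram matrix dominates $\lambda\mI/2$. Condition on the design, the coins and the pilot masks. Apply Proposition~\ref{prop:dict} and then Theorem~\ref{th:main} to the remaining samples, both with $\delta=1/n$. Then $V\le C\omega^{3/2}\ell$ and $L\le C\ell$, so the condition on the sample size holds. Except with probability $C/n$,
\[
\|\hat\bbeta-\bbeta_0\|^2\le\frac{CV^6L^2p^2}{\lambda^2n}\le\frac{C\omega^9\ell^8p^2}{\lambda^2n}.
\]
The exceptional event adds at most $C/n$ to the risk.

\medskip\noindent\textbf{A family of models.} Let $M\le p/2$ be a power of two, and put $d=p-M\ge M$. Let $\vq_1,\dots,\vq_M\in\{\pm1\}^M$ be the columns of a Hadamard matrix. Set
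\[
t_h=\frac12+\frac{h}{2M}\quad(h\in[M]),\qquad\eta^2=c_0\min\Big(\frac Mn,\frac1d\Big),
\]
where $c_0\le1/256$ is a small constant. The models are indexed by $(\theta_1,\dots,\theta_M)\in\{\pm\eta\}^M$.

To draw a sample, choose a class $h$ uniformly from $[M]$. Draw $\vz\in\{\pm1\}^d$ with independent entries of mean $\theta_h$, and set $\vx=(\vq_h,t_h\vz)$. The noise is standard normal. The last $d$ coefficients equal $1/(2\sqrt d)$. The first $M$ coefficients form the vector $\bbeta'$ determined by
\[
\ip{\bbeta'}{\vq_h}=-\tfrac12\sqrt d\,t_h\theta_h,\qquad h\in[M].
\]
The first $M$ features are always observed. The others share the mechanism
\[
1/g(zt_h)=(3-zt_h)(1+z\theta_h),\qquad z=\pm1,\ h\in[M],
\]
with $1/g$ interpolated linearly between these $2M$ points.

We check that these models lie in $\mathcal P(1/8,5)$. First, $\|\bbeta'\|^2=M^{-1}\sum_h\ip{\bbeta'}{\vq_h}^2\le d\eta^2/4$, so $\|\bbeta_0\|\le1$. Second, by conditioning on $h$ and using $(a+b)^2\ge a^2/2-b^2$,
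\[
\EE\big(\ip{\vu}{\vq_h}+t_h\ip{\vw}{\vz}\big)^2\ge\frac12\|\vu\|^2-d\eta^2\|\vw\|^2+\frac{1-\eta^2}{4}\|\vw\|^2\ge\frac18\big(\|\vu\|^2+\|\vw\|^2\big).
\]
Third, $1/g(t)$ is the sum of $3-t$ and a piecewise linear function that is bounded by $4\eta\le1/4$ and has fewer than $2M$ pieces. The quadratic variation of the latter is at most its oscillation times its total variation, which is at most $8\eta\cdot16M\eta\le1$. By Minkowski's inequality, $g\in\mathcal G(5)$. If $M^3\le n$, then $8\eta\le1/(2M)$. The interpolation points are at least $1/(2M)$ apart, so $g$ is then monotone.

\medskip\noindent\textbf{The information in one sample.} Fix a class, which is always observed. Write $t=t_h$, and let $\theta=\theta_h$ range over $[-\eta,\eta]$. For each of the last $d$ features,
\[
\PP(z_k=z,\ \text{feature observed})=\frac{1}{2(3-zt)},
\]
which does not depend on $\theta$. Thus $\theta$ affects the data only through the conditional law of $y$.

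The number $J$ of missing entries is binomial with parameters $d$ and $q=1-3/(9-t^2)\ge5/8$. Given the masks and the available features, the hidden signs are independent with mean $\mu=\nu+\theta/q$, where $\nu$ does not depend on $\theta$. Put $\alpha=t/(2\sqrt d)$. Up to a shift that does not depend on $\theta$, the response equals
\[
W+\alpha\theta\Big(\frac Jq-d\Big),\qquad\text{where}\quad W=\epsilon+\alpha\sum_{k\text{ hidden}}(z_k-\mu).
\]
Let $f_J$ be the density of $W$. The conditional Fisher information about $\theta$ is at most
\begin{equation}\label{eq:fisher}
\frac{2}{q^2}\int\frac{(\partial_\mu f_J)^2}{f_J}+2\alpha^2\Big(\frac Jq-d\Big)^2\int\frac{(f_J')^2}{f_J}.
\end{equation}
By the Cauchy--Schwarz inequality, $\int k^2/f$ does not increase when $k$ and $f$ are convolved with the same probability measure. Hence $\int(f_J')^2/f_J\le1$, its value for the standard normal density $\varphi$. For $J\ge1$, the product rule shows that $\partial_\mu f_J$ is $J\partial_\mu f_1$ convolved with the law of the other $J-1$ summands. Hence $\int(\partial_\mu f_J)^2/f_J\le J^2\int(\partial_\mu f_1)^2/f_1$. With $u=w+\alpha\mu$,
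\[
f_1(w)=\sum_{z=\pm1}\frac{1+z\mu}{2}\varphi(u-\alpha z),\qquad
\partial_\mu f_1(w)=\frac{\varphi(u-\alpha)-\varphi(u+\alpha)}{2}+\alpha\sum_{z=\pm1}\frac{1+z\mu}{2}\varphi'(u-\alpha z).
\]
The terms of first order in $\alpha$ cancel. Taylor's theorem gives $|\partial_\mu f_1(w)|\le2\alpha^2\max_{|r|\le1}|\varphi''(u+r)|$, while $f_1(w)\ge\min_{|r|\le1}\varphi(u+r)$. It follows that $\int(\partial_\mu f_1)^2/f_1\le C\alpha^4$. Since $\alpha^2\le1/(4d)$ and $\EE(J/q-d)^2\le d$, the expectation of \eqref{eq:fisher} is at most $C(d^2\alpha^4+d\alpha^2)\le C$.

\medskip\noindent\textbf{Lower bounds in (a) and (b).} Integrate the derivative of the square root of the density over $\theta\in[-\eta,\eta]$. Within one class, the squared Hellinger distance between $\theta=\eta$ and $\theta=-\eta$ is then at most $C\eta^2$. A class has probability $1/M$. Changing one sign $\theta_h$ therefore changes the law of the $n$ samples by at most $Cn\eta^2/M\le Cc_0$ in squared Hellinger distance, and by at most $1/2$ in total variation if $c_0$ is small.

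We finish with Assouad's argument \cite[Chapter 2]{tsybakov}. Under the uniform prior on the signs, any guess of one sign is wrong with probability at least $1/4$. For any estimate, with first $M$ coordinates $\hat\bbeta'$,
\[
\|\hat\bbeta-\bbeta_0\|^2\ge\frac1M\sum_h\ip{\hat\bbeta'-\bbeta'}{\vq_h}^2 .
\]
The $h$-th square is at least $d\eta^2/16$ when $\ip{\hat\bbeta'}{\vq_h}$ does not have the sign of $\ip{\bbeta'}{\vq_h}$. The Bayes risk is thus at least
\[
\frac{d\eta^2}{64}=\frac{c_0}{64}\min\Big(\frac{dM}{n},1\Big).
\]
For (a), take the largest power of two $M\le p/2$. For (b), take the largest power of two $M\le\min(p/2,n^{1/3})$. In both cases $d\ge p/2$. \qed

\section{Supplementary Material}
\subsection{Proof of Proposition \ref{prop:hard}}\label{pf:hard}
In each case we build two models whose intercepts differ by at least $1/16$, and couple one sample from each so that the observed data agree except with probability $Ce^{-cp}$. For $n\le e^{c'p}$, with $c'$ small and $p$ large, the two datasets then agree with probability at least $1/2$, which proves the claim. The first feature is the constant $1$ and is always observed. The noise is standard normal and is shared by the two models.

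\medskip\noindent\textbf{Part (a).} Put $d=\lfloor(p-1)/2\rfloor$ and $k=\lfloor\sqrt d/4\rfloor$. Draw $d+k$ independent uniform points in $[0,1]$. The first model discards the $k$ smallest points, and the second discards the $k$ largest. In each model, let $U$ be the distance from the relevant endpoint to the innermost discarded point. Given $U$, the retained points, in random order, are independent and uniform on $(U,1)$ or on $(0,1-U)$, respectively. If $U>1/8$, reset $U=1/8$ and redraw them from this law.

Each retained point defines a feature $z_j$, equal to $-1$ if the point is below $1/2$ and to $1$ otherwise. The feature is observed when the point lies in $[1/4,3/4]$. Given $(\vz,U)$, the masks are independent, with probabilities in $[1/2,2/3]$. These $d$ features have coefficient $1/(2\sqrt d)$. The intercept is $0$ in the first model and $k/\sqrt d$ in the second.

Except with probability $2e^{-cd}$, each of $[0,1/8]$ and $[7/8,1]$ contains at least $k$ points. The two retained lists then differ only in that $k$ hidden entries equal $1$ in the first model and $-1$ in the second. Applying the same random permutation to both lists gives identical masks, available entries and responses.

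The other $d'=p-1-d$ features have zero coefficients. They are uniform on $[-1,1)$ subject to their sum being $U$ modulo $2$, and each is observed independently with probability $1/2$. This makes $U$, and hence every observation probability, a function of $\vx$. Any $d'-1$ of these features are independent, uniform, and independent of the other variables. Their observed parts can therefore be coupled except with probability $2^{-d'}$.

It remains to check the second moments. The last $d'$ features have second moment matrix $\mI/3$ and are orthogonal to the others. Given $U$, the $z_j$ are independent with mean $\mu=\pm U/(1-U)$, so $|\mu|\le1/7$. The moments of uniform order statistics give $\EE U^2\le k(k+1)/d^2\le1/(8d)$, so $d\,\EE\mu^2\le8/49$. Hence
\[
\EE\big(u_0+\ip{\vu}{\vz}\big)^2\ge\tfrac12u_0^2+\big(\tfrac{48}{49}-\tfrac{8}{49}\big)\|\vu\|^2 .
\]

\medskip\noindent\textbf{Part (b).} Put $d=p-1$, and give the last $d$ features the coefficient $1/(2\sqrt d)$. In the first model they are independent and uniform on $\{\pm1/2\}$, and the intercept is $0$. Let $J$ be the number of negative entries. In the second model, lower each negative entry by $\sqrt d/(8J)$ whenever $J\ge d/4$, and take the intercept to be $1/16$. The observed data agree unless $J<d/4$, which has probability at most $e^{-d/8}$. The perturbation has norm at most $1/4$, so the entries stay in $[-1,1]$. The first second moment matrix dominates $\mI/4$, and by Minkowski's inequality the second dominates $\mI/16$. \qed

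\subsection{Proof of Theorem \ref{th:sparse}}\label{pf:sparse}
Put $\bDelta=\hat\bbeta-\bbeta_0$. Since $\|\bDelta\|\le2$, we may assume $n\ge L$. Write $r_T^*=r_T(\bbeta_0,\vv^*)$, which is $2V$-sub-Gaussian by \eqref{eq:trueres}. Since $|\vx^\top\bbeta_0|\le\sqrt s$, the variable $y/\sqrt s$ meets the tail condition of Lemma~\ref{lem:conc} with $\kappa=2$. Apply Lemma~\ref{lem:conc}(i) at most $5p^3$ times. With probability at least $1-\delta$,
\begin{equation}\label{eq:entry}
\|\Pn\zeta_k\bpsi_j\bxi_{jl}^\top\|,~~\|\Pn r_{jk}^*\bpsi_j\bchi_k^\top\|,~~\|\Pn r_j^*\bpsi_j\|\le\tau\quad(j,l\ne k),\qquad\max_{j,k}|\tilde\Sigma_{jk}-\Sigma_{jk}|\le V\tau,
\end{equation}
provided $C_0$ is large. Here the first three averages have mean zero by independence. The first bound says that $\va_k^*$ satisfies \eqref{eq:calib}, so $\hat\va_k$ exists. The constant vector $\vb=\va_k^*-\hat\va_k$ is then feasible in \eqref{eq:Gamma}. Consequently, for all $\bbeta$ and $j$,
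\begin{equation}\label{eq:transfer}
\|\mF_j(\bbeta,\va^*)-\mF_j(\bbeta,\hat\va)\|\le\sum_k\Gamma_k|\beta_k| .
\end{equation}

Next we bound $\Gamma_k|\beta_{0k}|$. For $j\ne k$, definition \eqref{eq:res} gives
\[
\beta_{0k}x_k=y-\beta_{0j}x_j-\sum_{l\ne j,k}\ip{\vv_l^*}{\bpsi_l}-r_{jk}^* .
\]
Multiply by $\ip{\vb}{\bchi_k}\bpsi_j$ and average over the samples. This gives
\[
\beta_{0k}\,\Pn\bpsi_j\bpsi_k^\top\vb=\sum_{l\ne k}\mM_{kjl}(\vb)\,\vq_l-\big(\Pn r_{jk}^*\bpsi_j\bchi_k^\top\big)\vb,
\]
where $\vq_0=\sqrt s$, $\vq_j=-\beta_{0j}$, and $\vq_l=-\vv_l^*$ otherwise. We have $\sum_l\|\vq_l\|\le\sqrt s+V\|\bbeta_0\|_1\le2V\sqrt s$. Applying Minkowski's inequality to any random $\vb$ that is feasible in \eqref{eq:Gamma}, we obtain
\[
\Gamma_k|\beta_{0k}|\le2\tau\cdot2V\sqrt s+\tau\cdot2V\le6V\sqrt s\,\tau .
\]
Also $\mF_j(\bbeta_0,\va^*)=\Pn r_j^*\bpsi_j$. By \eqref{eq:entry} and \eqref{eq:transfer}, the left side of the constraint in \eqref{eq:sparse}, evaluated at $\bbeta_0$, is at most $13Vs^{3/2}\tau$. With $C_1=13C_0$, the vector $\bbeta_0$ is feasible. Hence $\|\hat\bbeta\|_1\le\|\bbeta_0\|_1$, which implies $\|\bDelta\|_1\le2\sqrt s\|\bDelta\|$.

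By \eqref{eq:transfer}, every feasible $\bbeta$ has $\|\mF_j(\bbeta,\va^*)\|\le13Vs^{3/2}\tau$. Since
\[
(\tilde\bSigma\bDelta)_j=\ip{\va_j^*}{\mF_j(\bbeta_0,\va^*)-\mF_j(\hat\bbeta,\va^*)},
\]
we get $\|\tilde\bSigma\bDelta\|_\infty\le26V^2s^{3/2}\tau$. Using \eqref{eq:entry} and $\|\bDelta\|\le2$, we conclude that
\[
\lambda\|\bDelta\|^2\le\|\bDelta\|_{\bSigma}^2\le26V^2s^{3/2}\tau\|\bDelta\|_1+V\tau\|\bDelta\|_1^2\le CV^2s^2\tau\|\bDelta\| .
\]
Substituting the value of $\tau$ completes the proof. \qed

\subsection{Proof of Theorem \ref{th:graph}}\label{pf:graph}
In this proof $C$ may depend on $b$, $m$ and $\rho$. Put $\ell=\log(3p/\delta)$ and $\pi_T=\prod_{j\in T}\pi_j$. For fixed values of the variables, and for each sample, define $h_B(A)=\pi_{B\setminus A}\,f_{B,A}(\vx_B)$. By independence, the average in \eqref{eq:graph} has expectation
\begin{equation}\label{eq:popmom}
\Pn\,\pi_T\,1\{\vx_T=\vz\}\Big(\vx^\top\bbeta_0-\sum_Bh_B(B\cap T)\Big).
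\end{equation}
That average is an affine function of at most $Cp^b$ table entries, each bounded by $C$. Its constant term is $\Pn R_T1\{\vx_T=\vz\}y$, and its other coefficients are, up to sign, averages of independent indicators. There are at most $Cp^C$ such coefficients in total. By sub-Gaussian concentration, with probability at least $1-\delta$ every constant term is within $C\sqrt{p\ell/n}$ of its mean, and every other coefficient is within $C\sqrt{\ell/n}$ of its mean. On this event, each average is within $\eta=Cp^b\sqrt{\ell/n}$ of \eqref{eq:popmom}, uniformly over the variables.

Unions and intersections of closed sets are closed. Let $\bar A$ be the smallest closed set containing $A$, so that $|\bar A|\le b|A|$. Let $\bbeta^B$ be the restriction of $\bbeta_0$ to the indices $k$ with $\overline{\{k\}}=B$, and let $f_{B,A}=\vx^\top\bbeta^B/\pi_{B\setminus A}$. If $\bbeta^B\ne\bs0$, then $B$ is closed, so $f_{B,A}$ is a function of $\vx_B$ bounded by $b\rho^{-b}$. This choice is feasible and makes \eqref{eq:popmom} vanish. The optimal value is therefore at most $\eta$, and at a solution \eqref{eq:popmom} is at most $2\eta$ in absolute value.

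From now on the variables are set at a solution. Fix $j$, and let
\[
\mathcal F=\big\{\overline{A\cup\{j\}}:~A\subseteq[p],\ |A|\le b\big\}.
\]
This family has at most $Cp^b$ members, each of size at most $b(b+1)$. For $T\in\mathcal F$, the ratio $x_j/\pi_T$ is a function of $\vx_T$ bounded by $C$. Multiplying \eqref{eq:popmom} by its value at $\vz$ and summing over $\vz$ gives
\begin{equation}\label{eq:closed}
\Big|\Pn x_j\Big(\vx^\top\bbeta_0-\sum_Bh_B(B\cap T)\Big)\Big|\le C\eta,\qquad T\in\mathcal F .
\end{equation}

Let $\mu$ be the M\"obius function of $\mathcal F$, ordered by inclusion, and put $c_T=\sum_{T'\in\mathcal F,\,T'\supseteq T}\mu(T,T')$. M\"obius inversion gives $\sum_{T\in\mathcal F,\,T\supseteq T'}c_T=1$ for every $T'\in\mathcal F$. Each $T'$ has at most $2^{b(b+1)}$ members of $\mathcal F$ below it. Hence $\sum_{T\subseteq T'}|\mu(T,T')|\le C$, and $\sum_T|c_T|\le Cp^b$.

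For $T\in\mathcal F$ and $|A|\le b$, we have $A\subseteq T$ exactly when $\overline{A\cup\{j\}}\subseteq T$. Therefore $\sum_Tc_T1\{A\subseteq T\}=1$. Every function of $B\cap T$ is a linear combination of the indicators $1\{A\subseteq T\}$ with $A\subseteq B$, and all these indicators equal one when $B\cap T=B$. It follows that
\[
\sum_Tc_T=1,\qquad\sum_Tc_T\,h_B(B\cap T)=h_B(B)=\vx^\top\bbeta^B .
\]
Combining the quantities in \eqref{eq:closed} with the weights $c_T$ yields $|\Pn x_j\vx^\top(\bbeta_0-\hat\bbeta)|\le Cp^b\eta$. This holds for every $j$, so
\[
\lambda\|\hat\bbeta-\bbeta_0\|\le\|\bSigma(\hat\bbeta-\bbeta_0)\|\le Cp^{b+1/2}\eta ,
\]
which is the claim. \qed

\end{document}
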